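# How Early Can Weighted-Majority Discard Its Experts? The Sharp Pruning Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how aggressively one can discard trailing experts in the Weighted-Majority algorithm. As in Blum (1997), there are $n$ fixed experts whose errors may be arbitrarily dependent, examples are drawn independently from a fixed distribution, and some $\epsilon$-optimal expert must survive. We consider discarding, after example $t$, all experts that trail the leader by a prescribed margin. We show that as $\epsilon\to0$ and $n\to\infty$ the critical margin is $\sqrt{(t/2)\ln n}-\epsilon t$, up to an additive $o(\epsilon^{-1}\ln n)$. A schedule that falls below this curve even once fails on some instance with probability tending to 1. A schedule that stays above it succeeds on every instance with probability tending to 1, although it may lose the best expert and then the experts that displaced it. In particular, at fixed confidence the smallest safe constant margin is $(1+o(1))(\ln n)/(8\epsilon)$, which is $1/32$ of the leading term in Blum's bound. We also find the sharp constant when the failure probability is superpolynomially small in $n$. At polynomially small probabilities, we construct experts for which a chain of displacements is more likely than any direct one.

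**Keywords:** Weighted-Majority, Pruning, Sequential elimination, Lower bounds

## 1. Introduction

The Weighted-Majority algorithm (Littlestone and Warmuth, 1994) spends most of its time consulting experts whose weights are too small to matter. Blum (1997) found on a calendar scheduling task that these experts can be dropped for good, and he supported the practice with a theorem. Suppose examples are independent and identically distributed, and an expert is discarded once it trails the leader by $(4/\epsilon)\ln[16n/(\epsilon^4\delta)]$ mistakes. Then with probability $1-\delta$ some $\epsilon$-optimal expert is never discarded. In this paper we ask how far that margin can be reduced.

The difficulty is that the best expert is allowed to disappear. It may be pushed out by a slightly worse expert, which is pushed out by a slightly worse one again, until only bad experts remain. We call this a *cascade*. Blum's analysis avoids cascades by protecting the best expert until all the bad ones have fallen behind for good.

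The same difficulty is familiar in statistics. Elimination procedures such as those of Paulson (1964) and Kim and Nelson (2001) are analyzed under an *indifference-zone* assumption, that the best alternative is the only good one, so that no cascade can occur. Elimination at a constant margin was proposed for independent coins by Levin and Robbins (1981). Under the same assumption, the analysis of Leu and Levin (1999) gives a margin of about $\ln(n/\delta)/(4\epsilon)$. To do without the assumption, one usually eliminates more cautiously (Kao and Lai, 1980; Maron and Moore, 1994; Even-Dar et al., 2006). Eckman and Henderson (2021) discuss when an indifference-zone guarantee extends to all instances.

We make three contributions, all concerning small $\epsilon$. First, we prove a lower bound that applies to every schedule of margins. Second, we show that it is tight at every time simultaneously, with neither an independence nor an indifference-zone assumption. So with many experts and moderate confidence, no extra caution against cascades is needed. Finally, we examine high confidence, where we give an example in which cascades do dominate.

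### 1.1. Summary

The main results concern the curve
$$b(t)=\sqrt{(t/2)\ln n}-\epsilon t .$$
It rises to a maximum of $(\ln n)/(8\epsilon)$ and returns to zero at $t=(\ln n)/(2\epsilon^2)$. Theorem 1 says that a schedule may not go appreciably below this curve, and Theorem 2 says that it need not stay appreciably above it. Table 1 lists the consequences for constant margins.

*Table 1.* The smallest constant margin with failure probability at most $\delta$, as $\epsilon\to0$.

| Regime | Dominant $n$ or $\delta$ term in Blum (1997) | Necessary and sufficient |
|---|---|---|
| $n\to\infty$, $\;n^{-o(1)}\le\delta\le1/2$ | $4\ln n/\epsilon$ | $(1+o(1))\ln n/(8\epsilon)$ |
| $\ln(1/\delta)/\ln n\to\infty$ | $4\ln(1/\delta)/\epsilon$ | $(1+o(1))\ln(1/\delta)/(2\epsilon)$ |

We do not determine the constant between these regimes. Theorem 4 shows that the failure exponent there cannot be found by considering direct displacements alone.

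## 2. The pruning problem

An *instance* is a distribution on $\{0,1\}^n$. Each example is an independent draw from it, and coordinate $i$ tells whether expert $i$ errs. The coordinates may depend on one another in any way.

Let $q_i$ be the error rate of expert $i$, and $M_i(t)$ its number of mistakes on the first $t$ examples. Fix an expert $\mathit{opt}$ of least error rate. The *gap* of expert $i$ is $g_i=(q_i-q_{opt})/\epsilon$. An expert is *good* if $g_i\le1$ and *bad* otherwise.

After each example some experts may be removed permanently. The others are *survivors*, and a *leader* is a survivor with the fewest mistakes. Pruning *fails* if at some time no good expert survives.

It is convenient to rescale. Let
$$L=\ln n,\qquad \tau=\frac{L}{2\epsilon^2}.$$
We measure time in units of $\tau$ and mistakes in units of $\epsilon\tau=L/(2\epsilon)$. At time $s=t/\tau$, the *luck* and the *score* of expert $i$ are
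$$Z_i(s)=\frac{q_it-M_i(t)}{\epsilon\tau},\qquad X_i(s)=Z_i(s)-g_is .$$
Both are interpolated linearly and are defined whether or not $i$ survives. Expert $i$ leads expert $j$ by $X_i-X_j$ units, and the curve $b$ becomes $\sqrt s-s$.

Throughout, "for small $\epsilon$ and large $n$" means for $\epsilon<\epsilon_0$ and $n>n_0$, where $\epsilon_0$ and $n_0$ depend only on the constants fixed in the statement. No relation between $\epsilon$ and $n$ is assumed.

We will use a standard consequence of Hoeffding's lemma and Ville's inequality. Let $N_t$ be a martingale with $N_0=0$ whose increments, given the past, lie in intervals of length $R$. Then for $c,\lambda>0$,
$$\Pr[\exists t:\ N_t\ge c+\lambda t]\le e^{-8c\lambda/R^2}.\tag{1}$$
Suitable choices of the line give
$$\Pr[\exists t\le T: N_t\ge x]\le e^{-2x^2/(R^2T)},\qquad \Pr[\exists t\ge T: N_t\ge\lambda t]\le e^{-2\lambda^2T/R^2}.\tag{2}$$
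When $R=1$ and all quantities are in rescaled units, these three bounds read $n^{-4c\lambda}$, $n^{-x^2/T}$ and $n^{-\lambda^2T}$.

## 3. Description of the pruning rules

A *cutoff rule* chooses after each example a number no smaller than the leader's mistake count, and removes exactly those survivors whose counts exceed it. The choice may depend on the examples so far and on private coins. We use two properties of such a rule: a leader is never removed, and an expert being removed is strictly behind every expert being kept.

A *schedule* is the cutoff rule that, after example $t$, removes all survivors trailing the leader by at least a prescribed $B(t)>0$ mistakes. Both of Blum's rules, timid and aggressive, are schedules. If weights are halved on each mistake, a *constant margin* $B$ amounts to discarding the experts whose weight is at most $2^{-B}$ times the largest.

We write $B^*(n,\epsilon,\delta)$ for the least positive integer $B$ such that the constant margin $B$ fails with probability at most $\delta$ on every instance.

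## 4. Theoretical results

### 4.1. Pruning below the curve

The first result says that a single step below the curve is fatal, however cautious the rule is at other times.

**THEOREM 1** *(Lower bound) Fix $\eta\in(0,1)$. The following holds for small $\epsilon$ and large $n$. Suppose that at some fixed time $t_0$ a cutoff rule always removes every survivor trailing the leader by at least $B_0$, where*
$$0<B_0\le b(t_0)-\eta\,\epsilon\tau .$$
*Then on some instance with independent experts, exactly one of them good, the rule fails with probability at least $1-\eta$.*

**Proof:** Let $s_0=t_0/\tau$. Since $\sqrt{s_0}-s_0>\eta$, we have $\eta^2<s_0<1$. Put $g=1+\eta/4$, and define $v\in(0,1/\eta)$ by $vs_0=\sqrt{s_0}-s_0-\eta/2$. Then $(g+v)s_0\le\sqrt{s_0}-\eta/4$, and therefore
$$(g+v)^2s_0\le1-\eta/4.\tag{3}$$

We compare two experiments, both with independent experts.

- In $P$, a uniformly chosen expert $o$ has error rate $1/2$, and all others have the *ordinary* rate $1/2+g\epsilon$.
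- In $Q$, in addition, $k=\lceil2/\eta\rceil$ of the other experts are chosen uniformly and *planted*: their rate is changed to $1/2-v\epsilon$.

We first show that the joint laws of $o$ and the first $t_0$ examples under $P$ and $Q$ are at variation distance $o(1)$. This is the usual truncated second moment argument. Plant the experts one at a time. Given $o$ and the earlier choices, the next planting has likelihood ratio $\frac1m\sum_jW_j$. Here $j$ ranges over the $m\ge n-k$ ordinary experts, and $W_j$ is the ratio of the planted to the ordinary likelihood of expert $j$'s record.

For a planted record, $\ln W_j$ has variance $O(t_0\epsilon^2)=O(L)$ and mean
$$(1+o(1))\,2t_0(g+v)^2\epsilon^2=(1+o(1))(g+v)^2s_0L .$$
By (3), a planted record has $W_j\le n^{1-\eta/8}$ with probability $1-o(1)$. Let $W_j'$ equal $W_j$ when this inequality holds and 0 otherwise. For ordinary records the $W'_j$ are then independent, with mean $1-o(1)$ and second moment at most $n^{1-\eta/8}$. So
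$$E\Big|\frac1m\sum_jW_j-1\Big|\le2(1-EW_1')+\sqrt{n^{1-\eta/8}/m}=o(1).$$
Summing over the $k$ plantings proves the claim.

Now work in $Q$. Let $H$ consist of $o$ and the planted experts, and let $A_t$ be the set of members of $H$ that survive the pruning at time $t$. By (2), with probability $1-o(1)$ every planted expert leads $o$ at time $t_0$ by at least $vs_0-\eta/2$ units, which is at least $B_0$ mistakes. In that case $o$ can survive only if $A_{t_0}=\{o\}$.

To bound the chance of this, let $U_t=1/|A_t|$ if $o\in A_t$, and $U_t=0$ otherwise. Condition on $H$, on the rule's coins and on the first $t$ examples, but not on which member of $H$ is $o$. This determines $A_{t-1}$ and $A_t$. Since $o$ has a higher error rate than the planted experts, the posterior probability $\pi(i)$ that $i=o$ is an increasing function of $M_i(t)$.

The set $A_t$ is obtained from $A_{t-1}$ by deleting members with the most mistakes. So the average of $\pi$ over $A_t$ is at most its average over $A_{t-1}$, where an empty average is 0. These averages are the conditional expectations of $U_t$ and $U_{t-1}$. Hence
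$$Q[A_{t_0}=\{o\}]\le EU_{t_0}\le EU_0=\frac1{k+1}<\frac\eta2 .$$

Thus under $P$ the only good expert survives time $t_0$ with probability at most $\eta/2+o(1)$. Some fixed choice of $o$ gives the required instance. ∎

The theorem also limits timid pruning, whose aim is to keep $\mathit{opt}$ itself. Fix $\gamma\in(0,1/2)$, and take $\epsilon=\gamma\sqrt{L/(2t_0)}$ and $\eta=\gamma^2$. When $n$ and $t_0/L$ are large, a margin of $(1-2\gamma)\sqrt{t_0L/2}$ at time $t_0$ then loses $\mathit{opt}$ with probability at least $1-\gamma^2$ on some instance. So the term $\sqrt{2t\ln n}$ in Blum's timid margin can at best be halved.

### 4.2. The paths taken by a set of experts

To control cascades we need to know what a set of dependent experts can do over time. The answer turns out to depend on a single number.

Fix a horizon $C$. A *path* is an absolutely continuous function $f$ on $[0,C]$ with $f(0)=0$. Its norm is given by $\|f\|^2=\int_0^Cf'(s)^2\,ds$. By Cauchy–Schwarz,
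$$|f(s)-f(s')|\le\|f\|\sqrt{|s-s'|}.$$
Two functions are *$\alpha$-close* if they differ by at most $\alpha$ throughout $[0,C]$.

Let $\xi_1,\xi_2,\dots$ be independent mean-zero random vectors indexed by a set $G$ with $1\le|G|\le n$. Assume each coordinate $\xi_{t,i}$ takes values in an interval of length 1. Let $Z_i(t/\tau)=(\xi_{1,i}+\dots+\xi_{t,i})/(\epsilon\tau)$. We define the *radius* $\rho$ in two cases.

1. If the $\xi_t$ are identically distributed, $\rho=\sqrt{2/L}\;E\max_{i\in G}\Gamma_i$, where $\Gamma$ is the centered Gaussian vector with the same covariance.
2. If all coordinates are independent with variances within $2\epsilon$ of a constant $\sigma^2\le1/4$, and $|G|\ge n/3$, then $\rho=2\sigma$.

In both cases $0\le\rho\le1$, since all variances are at most $1/4$. The first case covers the luck of any set of experts. The second is needed only for Theorem 4.

**LEMMA 1** *Fix $C,\alpha>0$. There is a $c>0$ such that, for small $\epsilon$ and large $n$, both of the following hold with probability at least $1-n^{-c}$.*

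*(a) Every $Z_i$ with $i\in G$ is $\alpha$-close to some path of norm at most $\rho$.*

*(b) Every path of norm at most $\rho$ is $\alpha$-close to some $Z_i$ with $i\in G$.*

The limiting set is the ball in Strassen's (1964) law, and for independent Gaussian samples such statements are classical (Goodman, 1988). To allow arbitrary dependence, we combine the net argument from Milman's (1971) proof of Dvoretzky's theorem with Lindeberg's replacement method for a smoothed maximum (Chatterjee, 2005; Chernozhukov et al., 2013).

**Proof:** Fix an integer $K\ge2$ with $3\sqrt{C/K}\le\alpha/2$. Take $K$ consecutive blocks of $m=\lceil C\tau/K\rceil$ examples, and let $h=m/\tau=C/K+o(1)$. Define $V_i\in\mathbb R^K$ by
$$V_{i,k}=\frac{Z_i(kh)-Z_i((k-1)h)}{\sqrt h}.$$
For a unit vector $w$, let $F(w)=\max_{i\in G}\langle w,V_i\rangle$. We have $\langle w,V_i\rangle=\sum_ta_t\xi_{t,i}$, where $a_t=w_k\sqrt{2/(mL)}$ for $t$ in block $k$. Thus
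$$\sum_ta_t^2=2/L,\qquad\max_t|a_t|=O(\epsilon/L).$$

We begin by showing that $EF(w)=\rho+o(1)$. Suppose each $\xi_t$ is replaced by an independent centered Gaussian vector with the same covariance. The expectation then becomes exactly $\rho$ in case 1. In case 2 it becomes $\rho+o(1)$, by the usual asymptotics for a maximum of independent Gaussians.

To bound the effect of the replacement, let $\beta=L\epsilon^{-1/3}$ and $\Phi(x)=\beta^{-1}\ln\sum_ie^{\beta x_i}$. This differs from $\max_ix_i$ by at most $L/\beta=\epsilon^{1/3}$. Let $p(x)$ be the probability vector proportional to $(e^{\beta x_i})_i$. The third derivative of $u\mapsto\Phi(x+uy)$ is $\beta^2$ times the third central moment of $y$ under $p(x+uy)$. Its absolute value is therefore at most
$$8\beta^2\sum_ip_i(x+uy)|y_i|^3\;\le\;8\beta^2\sum_ip_i(x)\,|y_i|^3e^{\beta u(y_i-\bar y)},\tag{4}$$
where $\bar y=\sum_ip_i(x)y_i$. The inequality is Jensen's, applied to the normalizing sum.

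Replace the vectors one at a time. At step $t$, let $x$ be the sum of the other terms, let $y$ be $\xi_t$ or its Gaussian counterpart, and let $|u|\le|a_t|$. Then $\beta|u|=O(\epsilon^{2/3})$. Given $x$, the variables $y_i$ and $y_i-\bar y$ are either bounded by 2 or centered Gaussian with variance at most 1. So (4) has expectation $O(\beta^2)$. The Taylor terms of order at most two have the same expectation for both choices of $y$. The total change in $E\Phi$ is thus $O(\beta^2\sum_t|a_t|^3)=O(\epsilon^{1/3})$, as required.

Next fix a small $\theta>0$. Changing $\xi_t$ changes $F(w)$ by at most $|a_t|$, so the bounded differences inequality gives $\Pr[|F(w)-EF(w)|>\theta]\le2n^{-\theta^2}$. Except with probability $n^{-\Omega(1)}$, then, $|F(w)-\rho|\le2\theta$ for all $w$ in a fixed finite $\theta$-net of the unit sphere. It follows that
$$\max_i|V_i|\le\frac{\rho+2\theta}{1-\theta}=\rho+O(\theta).\tag{5}$$
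Since $F$ is Lipschitz with constant $\max_i|V_i|$, we also have $F(w)\ge\rho-O(\theta)$ for every unit $w$. The index $i$ attaining $F(w)$ therefore satisfies
$$|V_i-\rho w|^2=|V_i|^2-2\rho F(w)+\rho^2=O(\theta).\tag{6}$$

By (2), except with probability $2Kn^{-3}$, no $Z_i$ moves more than $2\sqrt h$ within a block from its value at the start of that block. A path of norm at most 1 moves by at most $\sqrt h$. So if $Z_i$ and such a path agree to within $O(\sqrt\theta)$ at the times $0,h,\dots,(K-1)h$, they are $\alpha$-close, provided $\theta$ was chosen small enough.

For (a), use (5) to find a vector $V$ of length at most $\rho$ within $O(\theta)$ of $V_i$. The piecewise linear path with increments $\sqrt h\,V_k$ has norm at most $\rho$, and it agrees with $Z_i$ as required.

For (b), let $\|f\|\le\rho$, and extend $f$ as a constant beyond $C$. Its vector of normalized increments has length at most $\rho$. Alter the last coordinate to make the length exactly $\rho$, and apply (6) to the result. The alteration does not affect the times up to $(K-1)h$, so again we have the required agreement. ∎

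### 4.3. Pruning above the curve

We can now show that the lower bound is tight. The idea is as follows. The expert that displaces $\mathit{opt}$ must have been lucky. By Lemma 1(a), this reveals that the experts of about its quality form a set of large radius. Suppose a bad expert later outlives that whole set. We show that the radius is large enough, by Lemma 1(b), for some member of the set to have stayed just ahead of that bad expert. A cutoff rule cannot have removed this member.

**THEOREM 2** *(Upper bound) Fix $\eta\in(0,1)$. There is a $c>0$ such that the following holds for small $\epsilon$ and large $n$. Suppose a cutoff rule removes an expert at time $t$ only if it trails the leader by at least $b(t)+\eta\,\epsilon\tau$. Then on every instance the rule fails with probability at most $n^{-c}$.*

**Proof:** Let $C=800/\eta^2$, and let $\alpha>0$ be sufficiently small in terms of $\eta$. Constants in $O(\alpha)$ depend only on $\eta$. For integers $0\le\ell\le1/\alpha$, call $\{i:\ell\alpha\le g_i<(\ell+1)\alpha\}$ a *class* if it is nonempty.

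The *champion* of a class is its best surviving member, with ties broken by index. For a class $G$, let $N_G$ be the process whose increment on each example is the increment in luck of the champion going into that example. It is constant once $G$ has no survivors. Since the champion is determined by the past, $N_G$ is a martingale.

By Lemma 1 and (2), all of the following hold except with probability $n^{-\Omega(1)}$.

- (E1) Every $Z_i$ is $\alpha$-close to a path of norm at most 1. In particular, $|Z_i(s)|\le\sqrt s+\alpha$ on $[0,C]$.
- (E2) Both conclusions of Lemma 1 hold for every class.
- (E3) On $[0,C]$ we have $|Z_{opt}|\le\alpha$, and $|N_G|\le\alpha$ for every class $G$.
- (E4) For all $i$ and all $s\ge C$, $|Z_i(s)|<\eta s/20$.

We show that these events exclude failure. Call an expert *very good* if its gap is at most $1-\eta/10$. By (E4), from time $C$ onward every very good expert is ahead of every bad one. If a very good expert is removed after time $C$, then no bad expert remains, and every later leader is good. So it suffices to show that a very good expert survives through time $C$, or else that all bad experts are gone by then.

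We may therefore assume that $\mathit{opt}$ is removed at a time $s_1\le C$. Let $a$ be a leader at that time, and write $g=g_a$ and $z=Z_a(s_1)$. The hypothesis on the rule and (E3) give
$$z+(1-g)s_1\ge\sqrt{s_1}+\eta-\alpha.\tag{7}$$
Since $z\le\sqrt{s_1}+\alpha$, we get $(1-g)s_1\ge\eta/2$. Hence $g<1$ and $s_1\ge\eta/2$.

If $s_1\le4$, this also gives $g\le1-\eta/8$. If $s_1>4$, we use instead that $a$ is ahead of $\mathit{opt}$, so that $gs_1\le\sqrt{s_1}+2\alpha$ and $g\le3/4$. Either way, all members of the class $G$ containing $a$ are very good. Let $\rho$ be the radius of $G$. By (E2),
$$|z|\le\rho\sqrt{s_1}+\alpha.\tag{8}$$

It remains to rule out the following: the last survivor of $G$ is removed at a time $s_2\in(s_1,C]$, and some bad expert $j$ survives the pruning at that time. Suppose this happens.

At time $s_1$ the champion of $G$ has score $X_a(s_1)$. When the champion changes, the new one has at least the score of the old one. At time $s_2$, expert $j$ is ahead of the last champion. Adding up the champions' increments, we find
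$$X_j(s_2)\ge X_a(s_1)+N_G(s_2)-N_G(s_1)-(g+\alpha)(s_2-s_1).\tag{9}$$
Let $f_j$ be the path given for $j$ by (E1). Put $\Delta=g_j-g>1-g$ and $y=z-(C+3)\alpha$. Then (9) and (E3) yield
$$f_j(s_2)-\Delta s_2\ge y.\tag{10}$$

Define $f(s)=f_j(s)-\Delta s$ on $[0,s_2]$, and keep $f$ constant afterward. Up to small errors, this is the luck that an expert of gap $g$ needs in order to stay level with $j$. By (10) and $s_2\ge s_1$,
$$
\begin{aligned}
\|f\|^2&=\int_0^{s_2}f_j'(s)^2\,ds-2\Delta\big(f_j(s_2)-\Delta s_2\big)-\Delta^2s_2\\
&\le1-2\Delta y-\Delta^2s_1\\
&=1+\frac{y^2}{s_1}-\frac{(y+\Delta s_1)^2}{s_1}.
\end{aligned}
$$
By (8) and $s_1\ge\eta/2$, we have $y^2/s_1\le\rho^2+O(\alpha)$. By (7), $y+\Delta s_1\ge\sqrt{s_1}+\eta/2$, so $(y+\Delta s_1)^2/s_1\ge1+\eta/\sqrt C$. Therefore
$$\|f\|^2\le\rho^2-\eta/\sqrt C+O(\alpha).\tag{11}$$

Let $s_0=\eta^2/64$, and raise $f$ slightly to
$$\tilde f(s)=f(s)+(C+2)\,\alpha\,\min(s/s_0,1).$$
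The added path has norm $O(\alpha)$. So (11) gives $\|\tilde f\|\le\rho$ when $\alpha$ is small enough. By (E2), some $i\in G$ has $Z_i$ $\alpha$-close to $\tilde f$. We claim that $i$ survives through time $s_2$.

At times $s\le s_0$, (E1) shows that $i$ trails the leader by at most $2\sqrt s+s+2\alpha$. This is less than $\sqrt s-s+\eta$, so $i$ is not removed. At times $s\in[s_0,s_2]$,
$$X_i(s)\ \ge\ \tilde f(s)-\alpha-(g+\alpha)s\ \ge\ f_j(s)-g_js+\alpha\ \ge\ X_j(s).$$
The rule keeps $j$ at all these times, so it keeps $i$ as well. This contradicts the definition of $s_2$. ∎

Notice that $b(t)+\eta\epsilon\tau$ is negative once $t\ge(1+O(\eta))\tau$. So one may prune along the curve and then keep only the leaders. To first order this takes $(\ln n)/(2\epsilon^2)$ examples, which is what Hoeffding's bound asks for when selecting a good expert with no pruning at all.

**COROLLARY 1** *(Constant margins) If $\epsilon\to0$, $n\to\infty$ and $n^{-o(1)}\le\delta\le1/2$, then*
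$$B^*(n,\epsilon,\delta)=(1+o(1))\frac{\ln n}{8\epsilon}.$$

**Proof:** The maximum of $\sqrt s-s$ is $1/4$, attained at $s=1/4$. Fix a small $\eta$. By Theorem 2, every margin of at least $(1/4+\eta)\epsilon\tau$ fails with probability at most $n^{-c}\le\delta$. By Theorem 1 with $t_0=\lfloor\tau/4\rfloor$, every margin of at most $(1/4-2\eta)\epsilon\tau$ fails on some instance with probability at least $1-\eta>\delta$. ∎

Blum suggests discarding experts whose relative weight falls below an inverse polynomial in $n$. With weights halved on each mistake, the corollary puts the critical degree of that polynomial at $(\ln2+o(1))/(8\epsilon)$.

### 4.4. Pruning with high confidence

When $\delta$ is extremely small, we can afford a union bound over short cascades. To first order, the worst instance then needs only two distinct experts.

**THEOREM 3** *(Very high confidence) If $n\ge2$, $\epsilon\to0$ and $\ln(1/\delta)/\ln n\to\infty$, then*
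$$B^*(n,\epsilon,\delta)=(1+o(1))\frac{\ln(1/\delta)}{2\epsilon}.$$

**Proof:** We use the original units. For the lower bound, take $\epsilon'>\epsilon$. Let $\mathit{opt}$ have error rate $(1-\epsilon')/2$, and let all other experts err exactly when it does not. By the gambler's ruin formula, margin $B$ fails with probability
$$\Big[1+\Big(\frac{1+\epsilon'}{1-\epsilon'}\Big)^B\Big]^{-1}.$$
Letting $\epsilon'$ decrease to $\epsilon$ gives $B^*\ge\ln(1/\delta-1)\big/\ln\frac{1+\epsilon}{1-\epsilon}$.

For the upper bound, fix $\gamma\in(0,1)$, and put $k=\lceil8/\gamma^2\rceil$ and $T=4B/(\gamma^2\epsilon)$. Let $i_0=\mathit{opt}$ and $t_0=0$. If $i_l$ is ever removed, let $t_{l+1}$ be the time of its removal and $i_{l+1}$ the leader of least index at that time. Since $i_l$ was a leader at time $t_l$, expert $i_{l+1}$ gains at least $B$ on it during $(t_l,t_{l+1}]$. We bound three events.

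The first is that one of $i_1,\dots,i_k$ has gap above $1-\gamma$. Apply (1) with $R=2$, starting from the stopping time $t_l$. A specified expert $i$ is next in the chain with conditional probability at most $e^{-2B(q_i-q_{i_l})}$; the bound is trivial if $q_i\le q_{i_l}$. The exponents telescope along the chain, so this event has probability at most $kn^ke^{-2(1-\gamma)\epsilon B}$.

The second is that $i_1,\dots,i_k$ are all good and $t_k\le T$. Fix a candidate sequence of $k$ good experts, preceded by $\mathit{opt}$. During $(t_l,t_{l+1}]$, accumulate the gains of candidate $l+1$ over candidate $l$. Each increment lies in $[-1,1]$ and has conditional mean at most $\epsilon$. If the event occurs with this sequence, the total reaches $kB\ge2\epsilon T$ by time $T$. By (2), the event has probability at most $n^ke^{-\epsilon^2T/2}\le n^ke^{-2\epsilon B}$.

The third is that at some time $t\ge T$ an expert of gap at most $1-\gamma$ is not strictly ahead of some bad expert. By (2), this has probability at most $n^2e^{-\gamma^2\epsilon^2T/2}=n^2e^{-2\epsilon B}$.

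Outside these events, an expert of gap at most $1-\gamma$ survives through time $T$, and if it is removed later then no bad expert remains. So the failure probability is at most $(k+2)n^ke^{-2(1-\gamma)\epsilon B}$. Since $\gamma$ was arbitrary, the theorem follows. ∎

In both Corollary 1 and Theorem 3, the constant is set by the event that a bad expert displaces $\mathit{opt}$ directly. One might expect this event to determine the failure exponent at every confidence level. The next example shows that it does not.

**THEOREM 4** *(A cascade that beats every direct displacement) Let $B=\lceil9\ln n/(8\epsilon)\rceil$.*

*(a) On every instance, the probability that a bad expert ever leads $\mathit{opt}$ by at least $B$ is at most $2n^{-16/9}$. In particular, this bounds the failure probability of margin $B$ whenever $\mathit{opt}$ is the only good expert.*

*(b) Let $\theta=10^{-4}$. For small $\epsilon$ and large $n$, there is an instance on which margin $B$ fails with probability at least $n^{-16/9+\theta}$.*

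**Proof:** In rescaled units the margin lies between $9/4$ and $9/4+o(1)$. If a bad expert $j$ leads $\mathit{opt}$ by this much at time $s$, then $Z_j(s)-Z_{opt}(s)\ge9/4+s$. So either $-Z_{opt}(s)\ge1+4s/9$ or $Z_j(s)\ge5/4+5s/9$. By (1), the total probability is at most $n^{-16/9}+n\cdot n^{-25/9}$. This proves (a).

For (b), let $\mathit{opt}$ have error rate $1/2$, and let $e_t$ indicate whether it errs on example $t$. Split the other experts as evenly as possible into two groups with these parameters.

| Group | gap $g$ | coupling $a$ | radius $\sqrt{1-a^2}$ |
|---|---|---|---|
| good | $1-\theta$ | $0.8$ | $0.6$ |
| bad | $1+\theta$ | $0.28$ | $0.96$ |

Given $e_t$, these experts err independently, each with probability $1/2+g\epsilon+a(1/2-e_t)$. Their scores can be written as
$$X_i(s)=R_i(s)-aZ_{opt}(s)-gs,$$
where $R_i$ is luck measured from the conditional error probabilities. Given the sequence $(e_t)$, case 2 of Lemma 1 applies to the $R_i$ of each group, with the radius in the table.

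Let $S=9.25^2$, $C=S+1$ and $\lambda=8/9-\theta/2$. Define $u(s)=\lambda\min(s,9/4)$, so that $0\le u\le2$. Fix a sufficiently small $\alpha>0$, and consider the event that $Z_{opt}$ is $\alpha$-close to $-u$.

Suppose $\mathit{opt}$ erred with probability $1/2+\lambda\epsilon$ on the first $\lfloor9\tau/4\rfloor$ examples. Then this event would have probability $1-o(1)$. As in the proof of Theorem 1, the likelihood ratio of that law to the true one would be at most $n^{9\lambda^2/4+o(1)}$ with probability $1-o(1)$. So the true probability of the event is at least $n^{-9\lambda^2/4-o(1)}$.

Now $9\lambda^2/4=16/9-2\theta+9\theta^2/16$. Hence, with probability at least $n^{-16/9+\theta}$, this event occurs and the conclusions of Lemma 1 hold for both groups. We show that pruning then fails. The comparisons with the margin below all have fixed slack, so we omit errors of size $O(\alpha)+o(1)$.

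By Lemma 1(b), some member $i$ of the good group has $R_i(s)=0.4s$ on $[0,9/4]$. On that interval it does not trail $\mathit{opt}$, and by Lemma 1(a) it trails any other expert by at most $0.96\sqrt s\le1.44$. So it survives. At time $9/4$ it leads $\mathit{opt}$ by
$$\tfrac94\,(1.8\lambda+0.4-1+\theta)=\tfrac94\,(1+\theta/10).$$
Thus $\mathit{opt}$ has been removed by time $9/4$.

Similarly, some member $j$ of the bad group has $R_j(s)=0.96s/\sqrt S$ on $[0,S]$. It does not trail $\mathit{opt}$ before time $9/4$, because $1.28\lambda>1+\theta$. It trails members of its own group by at most
$$0.96\big(\sqrt s-s/\sqrt S\big)\le0.24\sqrt S=2.22,$$
and members of the good group by at most
$$0.52\,u(s)+0.6\sqrt s-0.96s/\sqrt S+2\theta s<1.93 .$$
So $j$ survives through time $S$. At that time it leads every member of the good group by at least
$$0.36\sqrt S-1.04-2\theta S>2.27 .$$
This exceeds the margin, so no good expert remains. ∎

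In this example, one rare stretch of bad luck for $\mathit{opt}$ lifts the whole good group at once. The displacement of $\mathit{opt}$ then no longer certifies a large enough radius, which is the step on which Theorem 2 rests.

## 5. Summary and conclusions

For many experts, small $\epsilon$ and moderate confidence, the pruning schedules that are safe on all instances are delimited by the single curve $\sqrt{(t/2)\ln n}-\epsilon t$, up to an additive $o(\epsilon^{-1}\ln n)$. Caution at one time cannot be traded for boldness at another. The margin in Blum's aggressive rule can be cut by a factor of 32 in its $\ln n$ term, and by no more, and its $\ln(1/\epsilon)$ term is unnecessary.

Two facts account for the harmlessness of cascades in this regime. A set of experts that can produce one lucky record can produce, approximately, every record requiring no more luck, whatever the dependence among them. And a cutoff rule that keeps an expert must keep all survivors ahead of it.

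Some questions remain open. We do not know the best constant margin when $\delta$ is a fixed negative power of $n$, where Theorem 4 shows that cascades contribute. Nor do we know the exact boundary when $\epsilon$ is a constant that is not small, since the Gaussian comparison in Lemma 1 then loses accuracy.

## References

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41.

Eckman, D. J. and Henderson, S. G. (2021). Fixed-confidence, fixed-tolerance guarantees for ranking-and-selection procedures. *ACM Transactions on Modeling and Computer Simulation*, 31.

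Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7.

Goodman, V. (1988). Characteristics of normal samples. *Annals of Probability*, 16.

Kao, S. C. and Lai, T. L. (1980). Sequential selection procedures based on confidence sequences for normal populations. *Communications in Statistics – Theory and Methods*, 9.

Kim, S.-H. and Nelson, B. L. (2001). A fully sequential procedure for indifference-zone selection in simulation. *ACM Transactions on Modeling and Computer Simulation*, 11.

Leu, C.-S. and Levin, B. (1999). On the probability of correct selection in the Levin–Robbins sequential elimination procedure. *Statistica Sinica*, 9.

Levin, B. and Robbins, H. (1981). Selecting the highest probability in binomial or multinomial trials. *Proceedings of the National Academy of Sciences*, 78.

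Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108(2):212–261.

Maron, O. and Moore, A. W. (1994). Hoeffding races: Accelerating model selection search for classification and function approximation. In *Advances in Neural Information Processing Systems 6*.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5.

Paulson, E. (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 3.
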